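# A Cube-Root Law for Monotone Randomized Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized apportionment method divides $h$ seats among $n$ parties by lottery. It is *vote-count threshold monotone* if more votes for a coalition, or fewer votes for its opponents, never lower the coalition's chance of reaching any given number of seats. Correa et al. (2024) introduced this axiom and showed that no ex-ante proportional method satisfies it while staying within quota.

We determine how far from quota the axiom forces a method to go. For all $n\ge2$ and $h\ge1$, the least possible expected deviation of a party from its proportional share, in the worst case over elections and parties, is $\Theta(\min\{\sqrt n,h^{1/3}\})$. The lower bound also covers biased methods, and the upper bound is attained by ex-ante proportional ones. The cube root comes from a softened form of Grimmett's method, in which the seats are random points on a circle that are weakly drawn towards equal spacing. Two stronger axioms force deviations of order $\sqrt h$, as when every seat is drawn independently: the ex-post version, if $n>h$, and the pairwise version, for ex-ante proportional methods with $n\ge4$.

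## 1 Introduction

Anyone who casts a ballot expects that it will not work against the side they support. In a party-list election, that side is often a coalition, and its goal is a threshold, such as a majority or the size needed to form a parliamentary group. Whether a ballot helps depends on the *apportionment method*, which rounds the parties' proportional shares of the $h$ seats to whole numbers.

Deterministic methods cannot be both population monotone and within *quota*, that is, less than one seat away from every party's share [2]. Grimmett [10] proposed to round by lottery. His method stays within quota and is *ex-ante proportional*: every party gets exactly its share in expectation. Correa, Gölz, Schmidt-Kraepelin, Tucker-Foltz and Verdugo [6] noticed that such a lottery can still treat coalitions paradoxically. Their axiom of *threshold monotonicity* says that a coalition's chance of reaching any threshold cannot fall when the vote share of each member rises and that of each opponent falls. They conjectured that Sampford sampling [13] satisfies it, and Aziz, Mackenzie and Suzuki [1] recently proved this.

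Threshold monotonicity protects a voter who is choosing between two sides. It does not protect a voter who is choosing whether to vote, because a new ballot for one party lowers the shares of that party's allies. For this, one needs *vote-count threshold monotonicity*, in which numbers of votes replace shares. Correa et al. proved that this axiom is incompatible with quota and ex-ante proportionality [6, Section 4.4].

Their proof does not say how large the violation of quota must be. At the other extreme, the *multinomial method*, which gives each seat to an independently drawn ballot, satisfies the axiom but misses a large party's share by order $\sqrt h$ seats. This leaves a wide gap.

> *How close to proportionality can a lottery stay if voting must never hurt the voter's coalition?*

### 1.1 A Motivating Example

A council has 100 seats, and two seats are needed to form a parliamentary group. Party 1 receives 196 votes, and four fringe parties receive one vote each. The proportional shares are $(98,\frac12,\frac12,\frac12,\frac12)$. Under any ex-ante proportional method within quota, exactly two fringe parties win a seat. Some pair, say parties 2 and 3, can therefore form a group with probability at least $1/6$.

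Now let the voters of parties 4 and 5, who oppose this pair, stay at home. The share of party 1 becomes $99-\frac1{99}$, so the pair wins two seats with probability only $1/99$. By voting, its opponents multiplied its chances more than sixteenfold.

The two extra ballots barely change the pair's share, so a monotone method can barely change the distribution of the pair's seats. The same holds for every set of fringe parties. As a result, the rounding errors of $f$ fringe parties cannot be made to cancel. They add up to order $\sqrt f$, and the large party must absorb them. The only slack comes from the amount by which the fringe parties dilute one another's shares, which is of order $f^2/h$ seats. The two quantities meet at $f=h^{2/3}$, where both equal $h^{1/3}$.

### 1.2 Our Approach and Results

Our main result is that this obstruction gives the right answer. Write $\alpha_i$ for the number of seats of party $i$ and $q_i$ for its proportional share. Throughout, parties without votes receive no seats.

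**Theorem 1.1 (Cube-root law).** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$ and $h\ge1$.*

*(a) Some ex-ante proportional, vote-count threshold monotone method satisfies, for every vote vector and every party $i$,*
$$\mathbb E|\alpha_i-q_i|\le\sqrt{\operatorname{Var}\alpha_i}\le C\min\{\sqrt n,h^{1/3}\}.$$

*(b) Every vote-count threshold monotone method, ex-ante proportional or not, satisfies, for some vote vector and some party $i$,*
$$\mathbb E|\alpha_i-q_i|\ge c\min\{\sqrt n,h^{1/3}\}.$$

The main construction is in Section 3. Grimmett's method can be described by placing $h$ equally spaced markers on a circle and cutting the circle into one arc per party. The multinomial method does the same with independent markers. We show that every rotation-invariant marker distribution whose density varies slowly enough gives a monotone method. We then use the permitted variation to penalize the markers' distance from equal spacing. The penalty is weak: given the other markers, each marker has a density within a factor $e$ of uniform. Still, it lowers the worst-case variance from order $h$ to order $h^{2/3}$, however many parties there are. A randomized divisor method covers the case of few parties.

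Section 4 contains the lower bounds. Besides part (b), we show that the best bound on the deviation that holds with probability one is $\Theta(\min\{n,h\})$. We also show that two natural strengthenings of the axiom lose the cube root. One asks for a lottery over monotone deterministic methods. The other is the pairwise axiom of [6], under which the multinomial method has exactly the least possible variance. For ex-ante proportional methods and $n>\max\{h,3\}$, the picture is as follows.

| Form of threshold monotonicity | Optimal worst-case expected deviation | Attained by |
|---|---|---|
| Vote shares | $\Theta(1)$ | Sampford method [1] |
| Vote counts | $\Theta(h^{1/3})$ (Theorems 3.2 and 4.1) | Soft Grimmett method |
| Vote counts, ex post | $\Theta(h^{1/2})$ (Theorem 4.2) | Multinomial method |
| Pairwise, shares or counts | $\Theta(h^{1/2})$ (Theorem 4.3) | Multinomial method |

### 1.3 Related Work

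The closest results are the impossibilities of Correa et al. [6] and Aziz et al. [1]. The latter rule out pairwise threshold monotonicity for seven or more parties, even for disjoint coalitions. All of these results assume quota and ex-ante proportionality, and none gives a deviation that grows with $n$ or $h$.

Gölz, Peters and Procaccia [9] implement the multinomial method as a lottery over population monotone methods, and remark on its large deviations. To our knowledge, its $O(\sqrt h)$ deviation was the best known for an ex-ante proportional, vote-count threshold monotone method. Cembrano et al. [5] combine population monotonicity, quota and ex-ante proportionality by letting the house size vary. Our method for few parties resembles these two randomized divisor methods. We make it exactly proportional with a standard idea from the Palm theory of point processes [7].

Sampling designs between systematic and independent sampling have been studied as a way to control the spread of a sample, for example by Tillé, Qualité and Wilhelm [15]. The exponent $1/3$ is familiar from random walks penalized by their area [11] and from Brownian motion above a curved barrier [8]. Our upper bound uses the same balance between entropy and penalty.

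## 2 Preliminaries

Fix $n\ge2$ parties and a house size $h\ge1$. A *vote vector* is a nonzero $v\in\mathbb R_{\ge0}^n$. Its total is $V=\sum_iv_i$, and the *standard quota* of party $i$ is $q_i=hv_i/V$. For a vector $z$ and a coalition $T\subseteq[n]$, we write $z_T=\sum_{i\in T}z_i$.

An *apportionment method* assigns to each $v$ a random vector $\alpha(v)$ of nonnegative integers summing to $h$, with $\alpha_i(v)=0$ whenever $v_i=0$. It is *ex-ante proportional* if $\mathbb E\alpha_i(v)=q_i$ for all $v$ and $i$. We write $X\preceq Y$ if $\mathbb P[X\ge\theta]\le\mathbb P[Y\ge\theta]$ for all $\theta$. The next two axioms are from [6].

**Definition 2.1 (Vote-count threshold monotonicity).** Whenever $v_i'\ge v_i$ for all $i\in T$ and $v_i'\le v_i$ for all $i\notin T$, we have $\alpha_T(v)\preceq\alpha_T(v')$.

**Definition 2.2 (Pairwise vote-count threshold monotonicity).** Whenever $v_i'\ge v_i$ for all $i\in T_1$ and $v_i'\le v_i$ for all $i\in T_2$, we have $\alpha_{T_1}(v)\preceq\alpha_{T_1}(v')$ or $\alpha_{T_2}(v')\preceq\alpha_{T_2}(v)$. The two coalitions need not be disjoint.

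Replacing votes by standard quotas in the hypotheses gives *threshold monotonicity* and *pairwise threshold monotonicity*. From now on, *monotone* means vote-count threshold monotone.

**Observation 2.3.** *A method is monotone if and only if $\alpha_T(v')\preceq\alpha_T(v)$ whenever $v'$ arises from $v$ by raising the votes of one party outside $T$.*

*Proof.* Since $\alpha_{[n]\setminus T}=h-\alpha_T$, the condition also says that raising the votes of a member of $T$ stochastically increases $\alpha_T$. It is thus a special case of Definition 2.1. Conversely, in the setting of that definition, go from $v$ to $v'$ by first raising the coordinates in $T$ and then lowering the others, one at a time. ∎

The letters $c,C$ denote positive absolute constants that may change from line to line, and $x_+=\max\{x,0\}$. We use two classical inequalities.

**Borell's lemma [3].** If $S$ is a real affine function of a log-concave random vector and $d>0$ satisfies $d\ge\mathbb E|S|$, then $\mathbb P[|S|>r]\le Ce^{-cr/d}$ for all $r\ge0$. By integration,
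$$\mathbb E(|S|-r)_+\le Cd\,e^{-cr/d}.\tag{1}$$

**Khintchine's inequality [14].** For independent uniform signs $\varepsilon_i$ and real numbers $z_i$,
$$\mathbb E\Big|\sum_i\varepsilon_iz_i\Big|\ge\Big(\frac12\sum_iz_i^2\Big)^{1/2}.\tag{2}$$

## 3 Monotone Methods Close to Quota

### 3.1 Circle Methods

A *circle method* is given by a rotation-invariant distribution of $h$ *markers* $Y_1,\dots,Y_h$ on the circle $\mathbb R/h\mathbb Z$. This distribution does not depend on the votes. We cut the circle into consecutive half-open arcs of lengths $q_1,\dots,q_n$ and give each party one seat for each marker in its arc. By rotation invariance, it does not matter where the first arc starts, and each marker is uniformly distributed. Every circle method is therefore ex-ante proportional.

To measure how evenly the markers are spread, unroll the circle. List the real numbers in the sets $Y_1+h\mathbb Z,\dots,Y_h+h\mathbb Z$, with multiplicity, in nondecreasing order as $(x_t)_{t\in\mathbb Z}$. Then $x_{t+h}=x_t+h$. Define
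$$W=\min_{s\in\mathbb R}\ \frac1h\sum_{t=1}^h|x_t-t-s|.\tag{3}$$
This is the average distance that the markers must travel, keeping their order, to become equally spaced. Since $x_t-t$ has period $h$, the value of $W$ does not depend on where the indexing starts. It is also invariant under rotations.

**Definition 3.1 (Soft Grimmett method).** Draw $h$ independent uniform markers, and accept them with probability $e^{-2W}$. Repeat until a draw is accepted, and use it in the circle method.

We write $\mathbb E_0$ for the expectation under independent uniform markers, and $Z=\mathbb E_0e^{-2W}$ for the probability of acceptance. The accepted markers have density $e^{-2W}/Z$ relative to the uniform distribution.

**Theorem 3.2.** *The soft Grimmett method is ex-ante proportional and monotone. For every vote vector, every party $i$ and every $\lambda\ge0$,*
$$\operatorname{Var}\alpha_i\le C\min\{1+q_i,\ h^{2/3}\}\qquad\text{and}\qquad\mathbb P\big[|\alpha_i-q_i|\ge\lambda h^{1/3}\big]\le Ce^{-c\lambda}.$$
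*The same bounds hold for $\alpha_T$ and $q_T$ if the parties in $T$ are consecutive on the circle.*

### 3.2 The Soft Grimmett Method Is Monotone

When one party gains votes, the arcs of the other parties shrink, but they also move. An arc could move to a place where a marker is more likely to lie. The next proposition says that shrinking outweighs moving if the density varies slowly.

**Proposition 3.3.** *Consider a circle method whose markers have a positive density $\rho$. Suppose that moving one marker by a distance $\delta$ changes $\log\rho$ by at most $2\delta/h$. Then, for every party $j$ and every coordinatewise nondecreasing function $u$, the expectation of $u\big((\alpha_i)_{i\ne j}\big)$ is nonincreasing in $v_j$. In particular, the method is monotone.*

*Proof.* We may assume that some party other than $j$ has votes. Let $\lambda=1-v_j/V\in(0,1]$, which decreases as $v_j$ grows. Identify the circle with $[-h/2,h/2)$, and place the arcs so that the parties other than $j$ fill $[-\lambda h/2,\lambda h/2)$. The arc of party $i\ne j$ is then $\lambda I_i$, where the intervals $I_i$ partition $[-h/2,h/2)$ and do not depend on $v_j$.

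We change $\lambda$ for one marker at a time. For $\lambda_1,\dots,\lambda_h\in(0,1]$, give marker $t$ to party $i\ne j$ if $Y_t\in\lambda_tI_i$, and to party $j$ if there is no such $i$. It suffices to show that the expectation of $u$ is nondecreasing in each $\lambda_t$.

Condition on all markers except $Y_t$. Let $\beta$ be the vector of seats that they give to the parties other than $j$, and let $\psi$ be the conditional density of $Y_t$. With $e_i$ denoting the $i$th unit vector, the conditional expectation of $u$ is
$$u(\beta)+\sum_{i\ne j}\big(u(\beta+e_i)-u(\beta)\big)\int_{I_i}\lambda_t\,\psi(\lambda_tx)\,dx.$$
The coefficients of the integrals are nonnegative and do not depend on $\lambda_t$. For $|x|\le h/2$ and $0<\lambda<\lambda'\le1$, the hypothesis gives
$$\log\frac{\lambda'\psi(\lambda'x)}{\lambda\psi(\lambda x)}\ \ge\ \log\frac{\lambda'}{\lambda}-\frac2h(\lambda'-\lambda)|x|\ \ge\ \int_\lambda^{\lambda'}\Big(\frac1s-1\Big)ds\ \ge\ 0.$$
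So every integrand is nondecreasing in $\lambda_t$, which proves the first claim. For the second, take $u$ to be the indicator of $\alpha_T\ge\theta$ with $j\notin T$, and apply Observation 2.3. ∎

To apply the proposition, slide one marker continuously over a distance $\delta$. Between the moments at which it passes other markers, exactly one $x_t$ in each period moves. Hence $W$ changes by at most $\delta/h$, and the density $e^{-2W}/Z$ satisfies the hypothesis.

### 3.3 The Soft Grimmett Method Has Cube-Root Deviation

We first bound the acceptance probability from below. This controls the distances between markers, and those distances control the number of markers in an arc.

Index the unrolled markers so that $x_0$ corresponds to $Y_1$, and let $g_t=x_t-x_{t-1}$ for $1\le t\le h$ be the *gaps*. For independent uniform markers, $g$ is uniform on the simplex $\{g\ge0:\sum_tg_t=h\}$. It has the standard representation
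$$g_t=\frac{h\,\xi_t}{\xi_1+\dots+\xi_h},\tag{4}$$
where the $\xi_t$ are independent exponential variables of mean one, and their sum is independent of $g$. Let $R_t=\sum_{s=1}^t(\xi_s-1)$.

By (3), $W$ is a function of $g$. It is invariant under cyclic shifts of $g$. It is also convex, being the minimum over $s$ of a function that is jointly convex in $(g,s)$. Under the soft Grimmett method, the distribution of $g$ is therefore *log-concave and invariant under cyclic shifts*.

The first lemma uses the usual block argument for small deviations of a random walk [12].

**Lemma 3.4.** $\log(1/Z)\le Ch^{1/3}$.

*Proof.* There is an absolute constant $p>0$ such that, for every $m\ge1$, both events
$$\Big\{\max_{t\le m}|R_t|\le\sqrt m,\ R_m\ge0\Big\}\qquad\text{and}\qquad\Big\{\max_{t\le m}|R_t|\le\sqrt m,\ R_m\le0\Big\}$$
have probability at least $p$. Indeed, both probabilities are positive for every $m$, and they have positive limits by Donsker's theorem.

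Take $m=\lceil h^{2/3}\rceil$ and divide the walk into blocks of $m$ steps. Suppose that a block starts in $[-\sqrt m,\sqrt m]$. With probability at least $p$, the walk stays within $\sqrt m$ of its starting point during the block, and its net move is in the direction of zero. The block then ends in $[-\sqrt m,\sqrt m]$ again. Thus $\max_{t\le h}|R_t|\le2\sqrt m$ with probability at least $p^{\lceil h/m\rceil}$.

On this event, if $2\sqrt m\le h/2$, then (4) gives
$$|g_1+\dots+g_t-t|=\frac{|hR_t-tR_h|}{h+R_h}\le8\sqrt m\qquad(1\le t\le h).$$
If $2\sqrt m>h/2$, the same bound holds because the left side is at most $h$. In both cases $W\le8\sqrt m$. Hence $Z\ge p^{\lceil h/m\rceil}e^{-16\sqrt m}$, and both exponents are $O(h^{1/3})$. ∎

For $0\le k\le h$, let $S_k=g_1+\dots+g_k-k$. By cyclic invariance, $\mathbb ES_k=0$, and $x_{t+k}-x_t-k$ has the same distribution as $S_k$ for every $t$.

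**Lemma 3.5.** *Under the soft Grimmett method, $\mathbb E|S_k|\le C\min\{\sqrt k,h^{1/3}\}$.*

*Proof.* Jensen's inequality gives $e^{2\mathbb EW}\le\mathbb Ee^{2W}=1/Z$. By the triangle inequality and (3),
$$\mathbb E|S_k|=\mathbb E\Big[\frac1h\sum_{t=1}^h|x_{t+k}-x_t-k|\Big]\le2\,\mathbb EW\le\log(1/Z)\le Ch^{1/3}.$$

It remains to prove the bound $C\sqrt k$ for $1\le k\le h^{2/3}$. Let $b=\lfloor h/k\rfloor\ge h^{1/3}/2$, and consider the convex function
$$\Phi(g)=\frac1{2\sqrt k}\sum_{\ell=0}^{b-1}\big|g_{\ell k+1}+\dots+g_{\ell k+k}-k\big|.$$
In (4), the conditional mean of $\xi$ given $g$ is $g$. Jensen's inequality and independence therefore give
$$\mathbb E_0e^{\Phi(g)}\le\mathbb Ee^{\Phi(\xi)}=\big(\mathbb Ee^{|R_k|/(2\sqrt k)}\big)^b\le(2e^{1/4})^b\le e^b.$$
Here we used $\mathbb Ee^{s(\xi_1-1)}=e^{-s}/(1-s)\le e^{s^2}$ for $|s|\le1/2$. The density of the soft Grimmett markers is at most $1/Z$, so
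$$\frac{b\,\mathbb E|S_k|}{2\sqrt k}=\mathbb E\Phi(g)\le\log\mathbb Ee^{\Phi(g)}\le b+\log(1/Z)\le Cb.\qquad∎$$

The next lemma, a form of the Palm–Khinchin equations [7], converts distances into seats.

**Lemma 3.6.** *Let $N$ be the number of markers in a fixed arc of length $q\in[0,h]$. For every integer $0\le k\le h$,*
$$\mathbb E(N-k)_+=\mathbb E(q-k-S_k)_+\qquad\text{and}\qquad\mathbb E(k-N)_+=\mathbb E(k+S_k-q)_+.$$

*Proof.* By rotation invariance, we may take the arc to be $[U,U+q)$, with $U$ uniform on $[0,h)$ and independent of the markers. Then $(N-k)_+$ is the number of $t\in\mathbb Z$ with $U\le x_t$ and $x_{t+k}<U+q$. By periodicity, its average over $U$ is
$$\frac1h\sum_{t=1}^h\big(q-(x_{t+k}-x_t)\big)_+.$$
Taking expectations gives the first identity. The second follows by subtracting $\mathbb E(N-k)=q-k=\mathbb E(q-k-S_k)$. ∎

*Proof of Theorem 3.2.* We have already shown ex-ante proportionality and monotonicity. It remains to prove the two bounds for the number $N$ of markers in an arc of length $q$.

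Let $X$ be the distance from $N$ to $\{\lfloor q\rfloor,\lceil q\rceil\}$, so that $|N-q|\le X+1$. For an integer $r\ge0$,
$$(X-r)_+=(N-\lceil q\rceil-r)_++(\lfloor q\rfloor-r-N)_+.$$
By Lemma 3.6, the expectation of each term on the right is at most $\mathbb E(|S_k|-r)_+$, with $k=\lceil q\rceil+r$ and $k=\lfloor q\rfloor-r$ respectively. A term vanishes if its $k$ lies outside $[0,h]$.

Put $d=\min\{\sqrt{1+q},h^{1/3}\}\ge1$ and $d_r=\min\{d+\sqrt r,h^{1/3}\}$. Both values of $k$ are at most $1+q+r$, so Lemma 3.5 gives $\mathbb E|S_k|\le Cd_r$. Since $g$ is log-concave, (1) yields
$$\mathbb E(X-r)_+\le Cd_r\,e^{-cr/d_r}.\tag{5}$$
The right side increases with $d_r$. We have $d_r\le2d$ for $r\le d^2$, and $d_r\le2\sqrt r$ otherwise. As $X$ is a nonnegative integer,
$$\mathbb EX^2\le2\sum_{r\ge0}\mathbb E(X-r)_+\le C\sum_{r\ge0}d\,e^{-cr/d}+C\sum_{r\ge1}\sqrt r\,e^{-c\sqrt r}\le Cd^2.$$
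This proves the variance bound.

For the tail bound, we may assume $\lambda\ge4$. Let $r=\lfloor\lambda h^{1/3}/4\rfloor$. If $|N-q|\ge\lambda h^{1/3}$, then $X-r\ge h^{1/3}$. By Markov's inequality and (5), with $d_r\le h^{1/3}$, this has probability at most $Ce^{-c\lambda}$. ∎

### 3.4 A Method for Few Parties

When $n$ is much smaller than $h^{2/3}$, it is better to give each party its own equally spaced sequence.

**Definition 3.7 (Anchored divisor method).** Draw independent uniform offsets $U_1,\dots,U_n\in[0,1)$. Independently, draw an *anchor* $J$ with $\mathbb P[J=\ell]=v_\ell/V$, and reset $U_J$ to $0$. Each party $i$ with $v_i>0$ makes *claims* at the times $(U_i+k)/v_i$ for $k=0,1,2,\dots$. The $h$ earliest claims win a seat each. Ties have probability zero.

**Proposition 3.8.** *The anchored divisor method is ex-ante proportional and monotone. It always satisfies $|\alpha_i-q_i|\le\min\{n,h\}$ and $\sqrt{\operatorname{Var}\alpha_i}\le1+\frac12\sqrt{n+3}$.*

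The proof is in Appendix A. Theorem 1.1(a) follows by using this method when $n\le h^{2/3}$ and the soft Grimmett method otherwise.

## 4 Impossibility of Smaller Deviations

Our first two lower bounds use the same family of elections. Fix a set $B$ of established parties, with any votes that sum to $2h$, and a disjoint set $F$ of $f\ge1$ fringe parties. For $T\subseteq F$, let $v^T$ be the election in which the parties in $B$ have their fixed votes, each party in $T$ has one vote, and all other parties have none.

In $v^T$, the total standard quota of $T$ is $Q(|T|)$, where $Q(t)=ht/(2h+t)$. For $0\le t\le h$,
$$\frac t2-\frac{t^2}{4h}\le Q(t)\le\frac t2\qquad\text{and}\qquad Q'(t)\ge\frac29.\tag{6}$$
We study the error
$$\Delta(T)=\alpha_T(v^T)-Q(|T|)=q_B(v^T)-\alpha_B(v^T).$$
If $B$ is a single party, then $|\Delta(T)|$ is that party's deviation. In general, some party in $B$ has expected deviation at least $\mathbb E|\Delta(T)|/|B|$. The bounds thus persist, up to a constant factor, when a few established parties divide their votes in any given proportions.

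### 4.1 Impossibility of Beating the Cube Root

**Theorem 4.1.** *Every monotone method has the following properties.*

*(a) If $f\le h^{2/3}$, then $\mathbb E|\Delta(T)|\ge\sqrt f/50$ for some $T\subseteq F$.*

*(b) If $f\le h$, then for some $T\subseteq F$ we have $|\Delta(T)|\ge f/12$ with positive probability.*

*Proof.* Consider the election $v^F$, and let $z_i=\alpha_i(v^F)-\frac12$ for $i\in F$. Since seats are integers, $|z_i|\ge\frac12$.

Going from $v^T$ to $v^F$ only adds votes outside $T$, so $\alpha_T(v^F)\preceq\alpha_T(v^T)$. Together with (6), this gives
$$z_T\preceq\Delta(T)\quad\text{for all }T\subseteq F,\qquad\text{and}\qquad-z_F\le|\Delta(F)|+\frac{f^2}{4h}.\tag{7}$$

For (a), let $D=\max_T\mathbb E|\Delta(T)|$. For each fixed $T$,
$$|z_T-z_{F\setminus T}|=2\max\{z_T,z_{F\setminus T}\}-z_F\le2(z_T)_++2(z_{F\setminus T})_+-z_F.$$
By (7), the right side has expectation at most $5D+f^2/(4h)$. Now choose $T$ uniformly among the subsets of $F$, independently of $z$. Then $z_T-z_{F\setminus T}$ is a sum of the $z_i$ with independent uniform signs. By (2), its expected absolute value is at least $\sqrt{f/8}$. Since $f^{3/2}\le h$, we obtain
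$$5D\ge\sqrt{f/8}-\frac{f^2}{4h}\ge\Big(\frac1{\sqrt8}-\frac14\Big)\sqrt f\ge\frac{\sqrt f}{10}.$$

For (b), let $D$ be the largest value that any $|\Delta(T)|$ takes with positive probability. By (7), almost surely $z_T\le D$ for all $T\subseteq F$ at once. In particular, this holds for the random set $P=\{i\in F:z_i>0\}$. Hence
$$\frac f2\le\sum_{i\in F}|z_i|=2z_P-z_F\le3D+\frac{f^2}{4h}\le3D+\frac f4.\qquad∎$$

Taking $|B|=1$ and $f=\min\{n-1,\lfloor h^{2/3}\rfloor\}$ in part (a) proves Theorem 1.1(b). Taking $f=\min\{n-1,h\}$ in part (b) shows that the bound $\min\{n,h\}$ in Proposition 3.8 is optimal up to a constant factor. In particular, relaxing quota by a fixed number of seats does not remove the impossibility of [6].

### 4.2 Ex-Post Monotonicity Costs a Square Root

Call a method *ex-post monotone* if it can be implemented by drawing a deterministic monotone method, independently of the votes, and then applying it. This follows the approach of Gölz et al. [9]. Their implementation of the multinomial method is ex-post monotone. The next theorem shows that, for $n>h$, no such method improves on its worst-case expected deviation by more than a constant factor.

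**Theorem 4.2.** *If $f\le h$, then every ex-post monotone method satisfies $\mathbb E|\Delta(T)|\ge\sqrt f/76$ for some $T\subseteq F$. In particular, some party in some election has expected deviation at least $\sqrt{\min\{n-1,h\}}/76$.*

The idea is that a deterministic monotone method ignores the votes of parties that win no seat, so it cannot know the turnout precisely. The partition into subcubes used below is familiar from the theory of violator spaces [4].

*Proof.* It suffices to show that every deterministic monotone method satisfies $\mathbb E|\Delta(T)|\ge\sqrt f/76$ for a uniformly random $T\subseteq F$. Fix such a method, and write $A(T)$ for its apportionment in $v^T$. If $T\subseteq T'$, monotonicity gives $A_i(T')\le A_i(T)$ for every party $i\notin T'\setminus T$.

Fix an outcome $a$ that occurs, and consider the sets $T$ with $A(T)=a$. All of them contain $L=\{i\in F:a_i>0\}$. They are also closed under unions. Indeed, suppose $A(T)=A(T')=a$. Every party lies outside $T'\setminus T$ or outside $T\setminus T'$, so $A(T\cup T')\le a$ coordinatewise. Equality follows because both vectors sum to $h$.

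Let $M$ be the largest of these sets, and let $L\subseteq T\subseteq M$. For $i\notin M\setminus T$, monotonicity gives $A_i(T)\ge a_i$. For $i\in M\setminus T$, the same holds because $a_i=0$. Thus $A(T)=a$ if and only if $L\subseteq T\subseteq M$.

Given $A(T)=a$, the set $T\setminus L$ is therefore a uniform subset of $M\setminus L$. Put $r=|M\setminus L|$, and let $T'$ be an independent copy of $T$ under this conditioning. Then $|T|-|T'|$ is half a sum of $2r$ independent uniform signs. By the triangle inequality, (6) and (2),
$$\mathbb E\big[|\Delta(T)|\ \big|\ A(T)=a\big]\ge\frac12\,\mathbb E\big|Q(|T|)-Q(|T'|)\big|\ge\frac{\sqrt r}{18}\ge\frac r{18\sqrt f}.$$
Moreover, $|L|\le a_F\le|T|/2+|\Delta(T)|$, so $r\ge|T|-|L|\ge|T|/2-|\Delta(T)|$. Averaging over $a$ gives
$$18\sqrt f\ \mathbb E|\Delta(T)|\ge\frac f4-\mathbb E|\Delta(T)|,$$
which implies the claim. ∎

The cube root is thus available only because the axiom of [6] compares distributions. For large $h$ and $n>h$, the soft Grimmett method is not a lottery over monotone deterministic methods.

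### 4.3 Pairwise Monotonicity Forces Multinomial Variance

Under the multinomial method, $\alpha_T$ is binomial with parameters $h$ and $q_T/h$. This method is clearly pairwise threshold monotone. It also satisfies Definition 2.2: if the total vote weakly falls, then the share of $T_1$ weakly rises, and otherwise the share of $T_2$ weakly falls. We now show that its variance cannot be lowered for any coalition in any election.

**Theorem 4.3.** *Let $n\ge4$. Suppose that an ex-ante proportional method satisfies pairwise threshold monotonicity or pairwise vote-count threshold monotonicity. Then, for every vote vector and every coalition $T$,*
$$\operatorname{Var}\alpha_T\ge q_T\Big(1-\frac{q_T}h\Big).$$
*For $n\ge5$, it suffices that the vote-count axiom hold for disjoint coalitions.*

*Proof.* Fix the total $V$. We first show that, among vote vectors with this total and for $|T|\le2$, the distribution of $\alpha_T$ depends only on the quotas of the members of $T$.

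If $v$ and $v'$ agree on $T$, apply either axiom with $T_1=T_2=T$. It says that $\alpha_T(v)$ and $\alpha_T(v')$ are comparable under $\preceq$. They have the same mean, so they have the same distribution.

Now suppose instead that $n\ge5$ and that Definition 2.2 holds for disjoint coalitions. Taking complementary coalitions shows that the method is monotone. Changing one party's votes then moves all probabilities $\mathbb P[\alpha_T\ge\theta]$ in the same direction, and their sum over $\theta\ge1$ is $q_T$. So these probabilities are continuous in $v$.

Let $v$ and $v'$ differ by a transfer of votes between two parties $j,k\notin T$, and let a third party $\ell\notin T$ have positive votes. Apply the axiom to the move from $v'$ to $v+\varepsilon e_j$, with $T_1=\{\ell\}$ and $T_2=T$. The expected number of seats of $\ell$ strictly falls, so we must have $\alpha_T(v+\varepsilon e_j)\preceq\alpha_T(v')$. Letting $\varepsilon\downarrow0$, and then exchanging $v$ and $v'$, shows that $\alpha_T(v)$ and $\alpha_T(v')$ have the same distribution. There are at least three parties outside $T$, so such transfers connect all ways of giving them positive votes with a fixed sum. Continuity covers the remaining cases.

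Under each of the hypotheses, then, $\operatorname{Var}\alpha_i$ depends only on $q_i$, and for $i\ne j$ we can write $\operatorname{Cov}(\alpha_i,\alpha_j)=K_{ij}(q_i,q_j)$. These functions are bounded, and they vanish when either argument is zero. Since the seats sum to $h$,
$$\operatorname{Var}\alpha_i+\sum_{j\ne i}K_{ij}(q_i,q_j)=0.$$
Take distinct parties $i,j,k,\ell$ and nonnegative $x,y,z,w$ summing to $h$. Comparing this identity at the quotas $(x,y,z,w)$ and $(x,y+z,0,w)$ gives
$$K_{ij}(x,y)+K_{ik}(x,z)=K_{ij}(x,y+z).$$
Setting $y=0$ shows that $K_{ik}=K_{ij}$. Hence $K_{ij}(x,\cdot)$ is additive and bounded on $[0,h-x]$, and therefore linear. For $0<x<h$, write $K_{ij}(x,y)=-\gamma_i(x)\,xy$.

Symmetry of covariance gives $\gamma_i(x)=\gamma_j(y)$ whenever $i\ne j$, $x,y>0$ and $x+y\le h$. Any two values of $x$ can be paired with the same small $y$. So all the $\gamma_i$ equal one constant $\gamma$, and for every coalition $T$,
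$$\operatorname{Var}\alpha_T=-\sum_{i\in T,\ j\notin T}\operatorname{Cov}(\alpha_i,\alpha_j)=\gamma\,q_T(h-q_T).$$
Finally, $\alpha_i^2\ge\alpha_i$ gives $\gamma x(h-x)\ge x-x^2$ for $0<x<h$. Dividing by $x$ and letting $x\downarrow0$ yields $\gamma\ge1/h$. ∎

The theorem does not cover the share-based axiom restricted to disjoint coalitions, which Aziz et al. [1] rule out under quota and ex-ante proportionality.

## 5 Conclusion

The vote-count axiom and the pairwise axioms of Correa et al. all conflict with quota, but the conflicts have different sizes. With many parties, the pairwise axioms leave an ex-ante proportional method no more accurate than drawing ballots at random. Vote-count threshold monotonicity, which already ensures that voting never hurts the voter's coalition, costs only the cube root of the house size.

Several questions remain. We have not optimized the constants, and we make no claim about the gain at the size of an actual parliament. For the sampler in Definition 3.1, Lemma 3.4 bounds the expected number of draws only by $e^{O(h^{1/3})}$, and a polynomial-time exact sampler would be useful. Finally, our lower bound concerns large parties, whereas our variance bound also allows small parties to fluctuate. Is there a monotone, ex-ante proportional method in which every party has expected deviation $O(1+q_i/h^{2/3})$?

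## Appendix A. Deferred Proof of Proposition 3.8

**Ex-ante proportionality.** Fix a party $i$ and an integer $r\ge0$. For a party $\ell$ with positive votes, let $\pi_\ell$ be the probability that the $(r+1)$st claim belongs to $i$, given $J=\ell$.

Consider the process in which no offset is reset. Seen from any particular claim of $\ell$, the offsets of the other parties are again independent and uniform. So the claim that comes $r$ places later belongs to $i$ with probability $\pi_\ell$. Party $\ell$ makes $v_\ell L$ claims in $[0,L)$ in expectation. Hence the expected number of claims in $[0,L)$ that are followed, $r$ places later, by a claim of $i$ is $L\sum_\ell v_\ell\pi_\ell$.

This number always differs by at most $r$ from the number of claims of $i$ in $[0,L)$, whose mean is $Lv_i$. Letting $L\to\infty$ gives $\sum_\ell v_\ell\pi_\ell=v_i$. Thus each of the $h$ seats goes to $i$ with probability $v_i/V$.

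**Deviation.** Party $i$ makes $N_i=\lceil q_i-U_i\rceil$ claims before time $h/V$, and $|N_i-q_i|<1$. Let $G=\sum_iN_i-h$. The vector $\alpha$ arises from $N$ by adding or removing $|G|$ claims, so $|\alpha_i-q_i|\le1+|G|$. Since $G$ is an integer with $|G|<n$, the deviation is at most $n$. It is trivially at most $h$.

Given $J$, the variables $N_i-q_i$ for $i\ne J$ are independent, with mean zero and variance at most $1/4$. Hence $\mathbb EG^2\le1+(n-1)/4$, which gives the variance bound.

**Monotonicity.** Let $v'=v+\delta e_j$ with $\delta>0$, let $j\in T$, and fix an integer $1\le\theta\le h$. Let $P$ and $P'$ be the probabilities of $\alpha_T\ge\theta$ under $v$ and $v'$. By Observation 2.3, applied to the complement of $T$, it suffices to show that $P'\ge P$. We may assume that some party outside $T$ has votes.

Let $P_\ell$ and $P'_\ell$ be the same probabilities given $J=\ell$. Summing over the parties with $v_\ell>0$, we have $VP=\sum_\ell v_\ell P_\ell$ and $(V+\delta)P'=\sum_\ell v_\ell P'_\ell+\delta P'_j$. Therefore
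$$(V+\delta)(P'-P)=\sum_\ell v_\ell\Big[(P'_\ell-P_\ell)+\frac\delta V(P'_j-P_\ell)\Big].\tag{8}$$
We show that each bracket is nonnegative.

Raising $v_j$ only makes the claims of $j$ earlier, so $P'_\ell\ge P_\ell$. This settles $\ell=j$. If $\ell\notin T$, then moving the anchor from $\ell$ to $j$ makes the claims of $j$ earlier and those of $\ell$ later. So $P'_j\ge P'_\ell\ge P_\ell$, which settles this case too.

Let $\ell\in T\setminus\{j\}$, and condition on the offsets of all parties except $j$ and $\ell$. This fixes the time $\tau$ of the $(h-\theta+1)$st claim from outside $T$. The event $\alpha_T\ge\theta$ then says that $j$ and $\ell$ together make at least $\kappa$ claims before $\tau$, for a fixed integer $\kappa$. Put
$$x=v_j\tau,\qquad x'=(v_j+\delta)\tau,\qquad y=v_\ell\tau,\qquad\varphi(s)=\min\{1,(s-\kappa+1)_+\}.$$
Almost surely, $x'$ is not an integer. A party with $w$ votes makes $\lceil w\tau\rceil$ claims before $\tau$ if it is the anchor. Otherwise it makes $\lfloor w\tau\rfloor$ or $\lceil w\tau\rceil$ claims, with mean $w\tau$. The conditional versions of $P_\ell$, $P'_\ell$ and $P'_j$ are therefore
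$$p=\varphi(x+\lceil y\rceil),\qquad p'=\varphi(x'+\lceil y\rceil),\qquad p''=\varphi(\lceil x'\rceil+y).$$
It remains to check that $(p'-p)+\frac\delta V(p''-p)\ge0$.

- If $p=0$, both terms are nonnegative.
- If $p'=1$, then $\lfloor x'\rfloor+\lceil y\rceil\ge\kappa$. As $x'$ is not an integer, $\lceil x'\rceil+y\ge\kappa$. So $p''=1$, and both terms are again nonnegative.
- Otherwise $0<p\le p'<1$. Then $p'-p=\delta\tau$, and $p$ is the fractional part of $x$, so $p\le x\le V\tau$. The expression is at least $\delta\tau-\delta p/V\ge0$.

Every bracket in (8) is thus nonnegative, and $P'\ge P$. ∎
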